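# Learning from Experience, Visibly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index strategies are a tractable stand-in for optimal forward-looking learning. We ask what each model reveals on a single purchase occasion. With logit errors and serially independent prices, an optimizing consumer's demand reveals only a price coefficient and brand intercepts. We show that the demand of a consumer who follows Whittle's index, observed exactly on an open set of prices, can reveal both her patience and what she expects to learn.

Under normal learning, with bounded prices and two brands of unequal prior variance, this demand identifies the discount factor, the relative prior means, the prior variances, and the noise in experience with each uncertain brand. If beliefs instead follow arbitrary finite Markov chains, with finitely many anticipated prices and one brand of known quality, it identifies every chain. The only ambiguities are redundant states and one tradeoff between patience and the speed of learning. The tradeoff disappears when there is something to learn and learning ends after a bounded number of uses. No genericity condition is needed. We extend the finite-chain result to latent segments and derive a test that separates index consumers from any population of optimizers.

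Keywords: *experiential learning, index strategies, identification, discount factor, subjective beliefs, restless bandits.*

## 1. Introduction and Motivation

Consider a parent about to buy diapers for the first time. She has a view of each brand, some doubt about that view, an idea of how quickly use will settle the doubt, and some degree of patience. Structural models of learning are built from these quantities, and the researcher sees none of them. Suppose the researcher can vary today's prices and record what such parents buy, once. How much can be recovered?

If the parent solves her dynamic program optimally, the answer is almost nothing. Everything she expects of the future collapses into one intercept per brand.

Lin, Zhang and Hauser (2015), henceforth LZH, proposed that consumers instead score each brand separately, using Whittle's index, and buy the brand with the best score. They found that the two models fit diaper purchases equally well, and they treated them as observationally indistinguishable. They also fixed the discount factor in advance because it is hard to estimate.

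We show that the two models differ sharply in what they reveal. To score a brand, an index consumer looks for the *permanent* alternative that would leave her indifferent today. A *temporary* price cut changes that alternative. She then re-evaluates her whole future with the brand against a new benchmark. Each price thus asks her a different question about the future, and her demand curve records the answers.

We (1) show that demand traces out one curve per brand, (2) recover the parameters of normal learning from these curves, (3) show that one curve determines an entire finite Markov chain of beliefs, and (4) derive a test of index behavior. We address #1 with a Laplace transform and #2 with a tail expansion. The main mathematical step is #3, which we address with an algebraic independence argument. For #4 we study store-wide price changes. Our results concern exact choice probabilities. We make no claim about precision in finite samples.

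## 2. The Learning Problem and the Data

We use the model of LZH with price as the observable shock. There are brands $j=0,\dots,J$, with $J\ge1$. Brand $j$ yields utility

$$q_{jt}+e_{jt},\qquad e_{jt}=-\beta p_{jt}+\epsilon_{jt},\tag{1}$$

on occasion $t$, where $q_{jt}$ is experienced quality and $\beta>0$. The errors $\epsilon_{jt}$ are independent standard Gumbel. The consumer expects each brand's prices to be independent draws from a distribution with bounded support, which the researcher knows. Prices, errors and qualities are independent of each other and across brands. She sees the shocks $e_{jt}$ before choosing and discounts by $\delta\in(0,1)$.

Her beliefs about a brand form a state $s$, with expected quality $r_s$. The state moves according to a Markov kernel $P$ when she uses the brand, and otherwise stays put. We study two specifications.

1. **Normal learning.** Mean quality $\theta_j$ has prior $N(\mu_j,\tau_j^2)$. Each use yields a draw from $N(\theta_j,\sigma_j^2)$, with $\sigma_j>0$.
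2. **Finite learning.** Each brand has finitely many states. Their number, the values $r_s$, and $P$ are all unknown and unrestricted. This covers discretized belief models.

Bayesian beliefs satisfy the martingale condition $Pr=r$, which we impose only where stated. A brand is *familiar* if its state never changes ($\tau_j=0$ under normal learning).

The data are the choice probabilities $D_j(p)$ on one occasion, for current prices $p$ in a nonempty open set. Current prices do not alter expectations of future prices. If the anticipated prices have a density that is positive on an open set, ordinary price variation supplies these data. If they take finitely many values, the data require one-time coupons.

A quantity is *identified* in a class of models if any two models in the class with the same data agree on it. Qualities are always understood up to a common additive constant.

## 3. Related Literatures

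### 3.1. Learning Dynamics and Index Strategies

Erdem and Keane (1996) estimated a forward-looking model of brand learning, and Ching, Erdem and Keane (2013) review the work that followed. Gittins and Jones (1974) solved the problem without shocks by an index, and Whittle (1988) extended the index to restless problems. LZH proved that it is well defined for Equation 1. Shahrokhi Tehrani and Ching (2017) propose another exploration heuristic. These papers go from beliefs to choices, and estimation uses purchase histories. We ask whether the map from beliefs to a single occasion's demand is one-to-one.

### 3.2. Identification of Dynamic Choice

Without restrictions, the discount factor of an optimizing agent is not identified (Rust 1994; Magnac and Thesmar 2002). An exclusion restriction can narrow it to a discrete set (Abbring and Daljord 2020), and parametric payoffs can determine it (Komarova et al. 2018). An, Hu and Xiao (2021) identify subjective transitions when the discount factor is known. Rawat and Rust (2026) survey the area. Batra (2026) shows that optimal actions usually do not determine transitions.

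These results use behavior in several observed states. We observe behavior in one state and recover the others. We have not found an earlier result of this kind for index strategies.

### 3.3. Related Inverse Problems

Index demand has the form of a competing-risks model (Heckman and Honoré 1989), although nothing like a duration is observed. The equation for the index resembles a neural network with one input. Fefferman (1994) reconstructed generic tanh networks from their output. Vlačić and Bölcskei (2021, 2022) removed genericity for feed-forward networks with tanh or specially constructed activations.

Our network may have cycles, and its activation is dictated by the shocks, so their theorems do not apply. Their device of splitting one input into independent variables is akin to our Lemma 2. Our Lemma 1 uses a classical argument from differential algebra (Kolchin 1968).

## 4. Demand in the Absence of an Index Strategy

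The benchmark is standard (Rust 1994).

**Proposition 1.** *An optimizing or myopic consumer has demand $D_j(p)\propto\exp(w_j-\beta p_j)$ for some constants $w_j$. This is also the demand of a consumer with any discount factor for whom every brand is familiar.*

Continuation values do not depend on current shocks. We may therefore take $w_j$ to be expected quality plus the discounted continuation value after choosing $j$, omitting the latter for a myopic consumer. The data cannot even show whether this consumer has anything to learn.

## 5. Demand in the Presence of an Index Strategy

### 5.1. Demand Traces Out the Index Curves

Whittle's index compares a brand with a permanent reward $\lambda$. Equivalently, the alternative pays zero and the brand carries a permanent subsidy $\Lambda=-\lambda$. Let $u_s(\Lambda)$ be $1-\delta$ times the value of this one-brand problem before the current shock is seen. Define

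$$\psi(x)=\mathbb E\max(x+e,0),\qquad Q=\frac{\delta}{1-\delta}(P-I).$$

The Bellman equation becomes

$$u_s=\psi(x_s),\qquad x_s=r_s+\Lambda+(Qu)_s.\tag{2}$$

The consumer takes the brand when $e+x_s(\Lambda)\ge0$. Whittle's index is therefore $-x_s^{-1}(-e)$. We call $x_s(\cdot)$ the *index curve*, and write $x_j$ for the curve of brand $j$ in its current state. A familiar brand has the straight curve $r+\Lambda$. Appendix A proves the following.

**Proposition 2.** *Two index models generate the same data if and only if they have the same $\beta$ and there is an increasing bijection $\Lambda\mapsto\Lambda'$ with $x_j(\Lambda)=x'_j(\Lambda')$ for every brand $j$.*

Demand thus reveals the path traced by $(x_0,\dots,x_J)$, without its parametrization. A familiar brand supplies the parametrization, although we will not always need one.

### 5.2. Normal Learning Is Identified, Including the Discount Factor

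Appendix B proves the following.

**Proposition 3.** *Consider index models with normal learning and $\tau_0\ne\tau_1$. The data identify $\beta$, $\delta$, the differences $\mu_j-\mu_0$, every $\tau_j$, and $\sigma_j$ for every brand with $\tau_j>0$.*

The proof looks at large subsidies. There, learning matters only if the consumer receives enough bad news to drop the brand despite the subsidy. Prior variance governs how much bad news is possible. Noise and impatience together govern whether it can arrive soon enough to matter.

A patient consumer with noisy experience therefore resembles an impatient one with precise experience. The first two terms of our expansion reveal only $\tau^2$ and $\sigma^2\ln\delta$. The constant term then reveals $(1-\delta)/\ln(1/\delta)$, which separates the two.

### 5.3. The Index Curve Determines Any Finite Learning Process

We now drop all functional forms for beliefs. Splitting a state into two copies cannot affect behavior, so we need a notion of redundancy.

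**Definition.** *A partition of the states is* stable *if any two states in the same class have the same $r_s$ and the same $Q(s,C)=\sum_{i\in C}Q_{si}$ for every class $C$. Two states are* equivalent *if some stable partition places them in one class.*

This is lumpability (Kemeny and Snell 1960), also called bisimulation (Larsen and Skou 1991). States of different models, possibly with different discount factors, are compared by placing the two matrices $Q$ in one block-diagonal matrix. Deleting unreachable states and merging equivalent ones gives a brand's *minimal chain* $(r,Q)$. Two states are equivalent exactly when their minimal chains are the same up to relabeling.

**Proposition 4.** *Fix $\beta$ and a price distribution with finite support. Two states of finite learning models have the same index curve if and only if they are equivalent. Agreement of the curves for all large $\Lambda$ suffices.*

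One function of one variable therefore encodes every belief the consumer might come to hold, and how those beliefs lead to one another. There are no exceptional parameter values.

The proof is in Appendix C. The index curve is built from exponential integrals, and these are algebraically independent in a suitable sense. An identity between two curves therefore survives when we add an arbitrary small constant to each integral. Adding the constants perturbs the qualities and pulls apart states that only appeared alike. When no more states can be separated, the remaining classes form a stable partition.

Appendix D applies this result to demand.

**Proposition 5.** *Consider index models with finite learning and finitely many anticipated prices. The data identify $\beta$ and every brand's minimal chain in each of two classes:*

*(a) brand 0 is familiar;*

*(b) all brands have the same price distribution, $Pr=r$, and two brands differ in current expected quality.*

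The matrix $Q$ multiplies patience by the speed of learning. The next result says when the two can be separated.

**Corollary.** *In either class, let $K^*$ be the largest exit rate $-Q(C,C)$ in the minimal chains.*

*(1) The discount factors consistent with the data are exactly those with $\delta/(1-\delta)\ge K^*$.*

*(2) Suppose that every chain reaches an absorbing state within a bounded number of uses, and that some brand's expected quality can change. Then $\delta/(1-\delta)=K^*$. Among such models, $\delta$ and the transition probabilities of the minimal chains are identified.*

Some restriction is needed in part (2). If each use reveals quality with probability $h$ and otherwise reveals nothing, demand depends on $h$ and $\delta$ only through $h\delta/(1-\delta)$.

## 6. Further Explorations

### 6.1. Store-Wide Sales

The previous results use the whole demand function. A simpler comparison can separate the two decision strategies. Add the same amount $c$ to every current price.

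**Proposition 6.** *(1) Any population of optimizing and myopic consumers, however heterogeneous, has $D(p+c\mathbf 1)=D(p)$. An index consumer satisfies this for all $p$ and $c$ only if the differences between her index curves are constant.*

*(2) Suppose brand 0 is familiar, $Pr=r$, and some brand's expected quality can change. Then an index consumer's $D_0(p+c\mathbf 1)$ lies strictly below the myopic share for every $c$, and tends to that share as $c\to\pm\infty$.*

In part (2), exploration peaks at an intermediate price level. In a deep sale the consumer scores each brand against a demanding permanent alternative, so she expects to use it too rarely for information to matter. When everything is expensive the alternative is poor, and she expects to keep the brand whatever she learns. The test assumes utility linear in price and a choice set whose prices all move. Appendix E gives the proof.

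### 6.2. Heterogeneous Consumers

LZH allow for latent segments that differ in foresight. A single occasion can separate segments as well.

**Proposition 7.** *Suppose there are finitely many segments, each consisting of optimizing, myopic, or index consumers with finite learning. They share $\beta$ and the same finitely supported price distributions, and brand 0 is familiar to all. Then aggregate demand identifies $\beta$ and the distribution of minimal chains across segments, where optimizing and myopic segments are represented by the familiar brands of Proposition 1.*

In particular, the data identify the share of consumers who follow an index strategy and have something to learn. The number of segments need not be known. The proof is in Appendix E.

## 7. Summary, Conclusions, and Future Research

An index strategy is simpler to compute than the optimal strategy, but its demand carries far more information. Under the conditions of Propositions 3 and 5, one occasion's demand reveals how the consumer expects to learn. It also reveals her discount factor under normal learning, or under finite learning that ends in bounded time. The two strategies can be close in fit, as LZH found, while differing in what they allow a researcher to infer.

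This information comes from the behavioral assumption, so that assumption deserves a direct test. Proposition 6 supplies one. It also suggests that price experiments should vary the overall price level as well as relative prices.

Several questions remain. Our proofs use analytic continuation and tails, so estimates from a narrow price range may be very imprecise. We recover subjective beliefs, and first purchases cannot say whether those beliefs are correct. We rely on Gumbel errors with a common scale. We do not know whether Proposition 4 extends to continuous price distributions or to countable chains such as beta-Bernoulli learning.

## Appendix A. Index Curves and Proof of Proposition 2

**Preliminaries.** Write $a=e^{-\beta p}$ and $E_1(y)=\int_y^\infty e^{-v}\,dv/v$. Gumbel errors give $\psi'(x)=1-\mathbb E\exp(-ae^x)$. Hence $\psi$ is strictly increasing, strictly convex in $x$, and concave in $e^x$. Moreover,

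$$\eta(x):=\psi(x)-x-\mathbb Ee=\mathbb E\,E_1(ae^x).\tag{A1}$$

The function $\eta$ is positive, decreasing and convex.

The one-brand value $U=u/(1-\delta)$ satisfies

$$U_s=\mathbb E\max\{\delta U_s,\ e+r_s+\Lambda+\delta(PU)_s\}.$$

Subtracting $\delta U_s$ gives Equation 2. As a supremum of affine functions of $\Lambda$, $u_s$ is convex with slopes in $[0,1]$. We use three bounds.

- Under finite learning, $\psi(\Lambda+\min r)\le u_s\le\psi(\Lambda+\max r)$.
- If $Pr=r$, myopic choice and Jensen's inequality give $u_s\ge\psi(r_s+\Lambda)$. The inequality is strict if expected quality can change.
- Under normal learning, revealing $\theta$ can only help. So $u_s\le\mathbb E[\psi(\theta+\Lambda)\mid s]\le\psi(r_s+\Lambda+\tau^2/2)$, where the last step uses concavity in $e^x$.

Thus $x_s-\Lambda$ is bounded. Since $u_s$ is convex, positive, and tends to zero at $-\infty$, it is strictly increasing. So $x_s$ is an increasing bijection of $\mathbb R$.

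**Proof of Proposition 2.** Put $y_j=e^{x_j}$ and $a_j=e^{-\beta p_j}$. Brand $j$'s index is below $-\Lambda$ exactly when $e_j+x_j(\Lambda)<0$. This has probability $\exp(-a_jy_j(\Lambda))$. By independence,

$$D_j(p)=a_j\int\exp\Big(-\sum_k a_ky_k(\Lambda)\Big)\,dy_j(\Lambda).\tag{A2}$$

The right side is unchanged by reparametrization, which proves sufficiency.

Conversely, $D_0/a_0$ is the Laplace transform of the measure $dy_0$ carried by the path $\Lambda\mapsto(y_0,\dots,y_J)$. It is finite on the positive orthant and hence real-analytic there. The data therefore determine $D_0$ at all prices.

As $p_0\to\infty$, the ratio $D_0/a_0$ has a finite positive limit, because $y_1/y_0$ is bounded away from zero. Hence $\beta=-\lim p_0^{-1}\ln D_0$. Given $\beta$, uniqueness of Laplace transforms determines the measure. Its support is the path together with the origin. ∎

## Appendix B. Proof of Proposition 3

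**Step 1: a series for one brand.** Let $\tau>0$, $\kappa=\sigma^2/\tau^2$, and let $Z$ be standard normal. After $n$ uses the posterior mean is distributed as $\mu+\sqrt{V_n}Z$, where

$$V_n=\tau^2-\frac{\sigma^2}{n+\kappa}.$$

The solution of Equation 2 depends on $r$ and $\Lambda$ only through $\xi=r+\Lambda$. After $n$ uses, write

$$x=\xi+d_n(\xi),\qquad u=\xi+\mathbb Ee+v_n(\xi).$$

Then $v_n=d_n+\eta(x)$, and $v_n$ is nonincreasing. Equation A1 gives $\eta(x)\le Ce^{-4x}$. With the bounds of Appendix A, uniformly in $n$,

$$0\le d_n\le\tau^2/2,\qquad d_n(\xi)\le v_n(\xi)\le\mathbb E\eta(\xi+\tau Z)\le C'e^{-4\xi}.\tag{B1}$$

Since $Qr=0$, Equation 2 gives $v=(1-\delta)\eta(x)+\delta Pv$. By B1 we may iterate this to obtain

$$v_0(\xi)=\sum_{n\ge0}(1-\delta)\delta^n\,\mathbb E\,\eta\big(\xi_n+d_n(\xi_n)\big),\qquad \xi_n=\xi+\sqrt{V_n}Z.$$

**Step 2: its transform.** For $\omega>0$ define

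$$T(\omega)=\int e^{\omega\xi}v_0(\xi)\,d\xi,\qquad M(\omega)=\int e^{\omega\xi}\eta(\xi)\,d\xi=\mathbb E[a^{-\omega}]\,\frac{\Gamma(\omega)}{\omega}.$$

Then $\ln M=\omega\ln\omega+O(\omega)$, and

$$T=\sum_n(1-\delta)\delta^ne^{\omega^2V_n/2}M_n,\qquad M_n=\int e^{\omega\xi}\eta(\xi+d_n(\xi))\,d\xi\le M.$$

Set $\xi_\omega=\frac12\ln\omega$ and $\varepsilon=C'\omega^{-2}$. By B1, $d_n\le\varepsilon$ on $[\xi_\omega,\infty)$. Hence

$$M_n\ge e^{-\omega\varepsilon}\Big(M-\int_{-\infty}^{\xi_\omega+\varepsilon}e^{\omega\xi}\eta(\xi)\,d\xi\Big).$$

The last integral is $O(\omega^{\omega/2})=o(M)$. So $M_n/M\to1$ uniformly in $n$ as $\omega\to\infty$.

Put $\rho=-\ln\delta$ and $A=\omega^2\sigma^2/2$. We obtain

$$\frac TM\sim(1-\delta)\,e^{\omega^2\tau^2/2+\rho\kappa}\sum_{n\ge0}\exp\Big(-\rho(n+\kappa)-\frac A{n+\kappa}\Big).$$

The function $t\mapsto\exp(-\rho t-A/t)$ is unimodal, with maximum $e^{-2\sqrt{A\rho}}$. The sum differs from its integral over $(0,\infty)$ by at most a constant times this maximum. By Laplace's method the integral is asymptotic to $\sqrt\pi A^{1/4}\rho^{-3/4}e^{-2\sqrt{A\rho}}$. Therefore

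$$\ln\frac TM=\frac{\omega^2\tau^2}{2}-\omega\sqrt{2\sigma^2\rho}+\frac12\ln\omega+\ln\frac{1-e^{-\rho}}{\rho}+\frac14\ln\frac{\pi^2\sigma^2\rho}{2}+\frac{\sigma^2\rho}{\tau^2}+o(1).\tag{B2}$$

The coefficients determine $\tau$, then $\sigma^2\rho$, then $(1-e^{-\rho})/\rho$. The last is strictly decreasing in $\rho$. So B2 determines $\tau$, $\delta$ and $\sigma$.

**Step 3: reading $T$ from the data.** Let $d^j,v^j,T^j,M^j,\eta^j$ refer to brand $j$ at $n=0$, with $\xi^j=\mu_j+\Lambda$. By Proposition 2 we know $\beta$, hence each $M^j$, and we know $x_1-x_0$ as a function of $x_1$. Subtracting its limit at $+\infty$ leaves $d^1-d^0$. We therefore know $G^1-G^0$, where

$$G^j(\omega)=\int_0^\infty e^{\omega x_1}d^j\,dx_1,\qquad d^j=v^j(\xi^j)-\eta^j(x_j).$$

If $\tau_j=0$, then $G^j=0$. Otherwise, note that $\xi^j$ and $x_j$ stay within a bounded distance of $x_1$, and that $v^j$ and $\eta^j$ are monotone. Then B2 gives

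$$\ln G^j=\omega^2\tau_j^2/2+O(\omega\ln\omega).$$

The eventual sign of $G^1-G^0$ thus shows which brand has the larger prior variance. Relabel so that it is brand 1. Then $G^1-G^0\sim G^1$.

We have $v^1(\xi^1)\ge v^1(x_1)$ everywhere. For $x_1\ge\xi_\omega+\tau_1^2/2$, we also have $v^1(\xi^1)\le v^1(x_1-\varepsilon)$. The remaining range of $x_1$, and the term $\eta^1(x_1)$, contribute at most $e^{O(\omega\ln\omega)}$. Since $\omega\varepsilon\to0$, it follows that $G^1\sim T^1$. So B2 identifies $\tau_1$, $\sigma_1$ and $\delta$.

Normalize $\mu_1$. The curve $x_1(\cdot)$ is now known, so Proposition 2 gives every $x_j(\cdot)$. Then $\mu_j=\lim_{\Lambda\to\infty}(x_j-\Lambda)$, and $T^j$ is known. Either $T^j=M^j$ and $\tau_j=0$, or B2 gives $\tau_j$ and $\sigma_j$. ∎

## Appendix C. Proof of Proposition 4

Let $\eta(x)=\sum_a\nu_aE_1(ae^x)$, a finite sum with $\nu_a>0$. For a finite chain, define

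$$R=(I-Q)^{-1}=(1-\delta)(I-\delta P)^{-1},\qquad b=Rr,\qquad B=R-I.$$

The matrix $R$ is stochastic. Since $Q\psi(x)=Qx+Q\eta(x)$, Equation 2 is equivalent to

$$x=b+\Lambda\mathbf 1+B\eta(x),\tag{C1}$$

with $\eta$ applied coordinatewise.

We study C1 for an **arbitrary** real square matrix $B$. Write $x=b+\Lambda\mathbf 1+d$. For $b$ in a bounded set and $\Lambda$ large, the map $d\mapsto B\eta(b+\Lambda\mathbf 1+d)$ is a contraction of the cube $\|d\|_\infty\le1$. Its fixed point tends to zero as $\Lambda\to\infty$, and is real-analytic in $(\Lambda,b)$ by the implicit function theorem. Call the resulting solution $x(\Lambda,b)$. Any solution of C1 whose coordinates all tend to $+\infty$ has $d\to0$, so it eventually equals this one.

Say that $s,s'$ are *tied at $b$* if $x_s(\Lambda,b)=x_{s'}(\Lambda,b)$ for all large $\Lambda$. This implies $b_s=b_{s'}$. Call a vector *$b$-measurable* if it is constant on each level set of $b$.

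**Lemma 1.** *For distinct $\alpha_1,\dots,\alpha_N>0$, the formal series*

$$\hat e_i=\sum_{k\ge0}(-1)^kk!\,(\alpha_iz)^{-k-1}$$

*are algebraically independent over $\mathbb R(z)$.*

*Proof.* Each series satisfies $\hat e_i'=\alpha_i\hat e_i-1/z$. Suppose there is a nonzero relation $\Phi=\sum_m\varphi_m(z)X^m$. Choose one whose leading monomial $X^{m^*}$ is smallest in the degree-lexicographic order, and scale it so that $\varphi_{m^*}=1$. Clearly $m^*\ne0$.

Differentiating gives the relation

$$\partial_z\Phi+\sum_i(\alpha_iX_i-1/z)\,\partial_{X_i}\Phi.$$

Subtracting $(\alpha\cdot m^*)\Phi$ removes its leading monomial, so the difference vanishes by minimality. With $1_k$ denoting a unit vector, this says that

$$\varphi_m'+\alpha\cdot(m-m^*)\,\varphi_m=\frac1z\sum_k(m_k+1)\,\varphi_{m+1_k}\quad\text{for all }m.$$

Choose $i$ with $m_i^*>0$. For $m=m^*-1_i+1_k$ with $k\ne i$, the right side is zero, so $\varphi_m'=(\alpha_i-\alpha_k)\varphi_m$. A rational solution of this equation is zero.

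For $m=m^*-1_i$, the equation therefore reads $\varphi_m'-\alpha_i\varphi_m=m_i^*/z$. If $\varphi_m$ has a pole at zero, the left side has a pole of order at least two. Otherwise it has no pole there. Both cases are impossible. ∎

**Lemma 2.** *If $s,s'$ are tied at $b$, they are tied at $b+Bc$ for every sufficiently small $b$-measurable vector $c$.*

*Proof.* **Step 1: a convergent expansion.** Let $z=e^\Lambda$, and let $\alpha$ range over the distinct numbers $ae^{b_i}$. Define

$$w_\alpha(z)=e^{-\alpha z},\qquad f_\alpha(z)=zE_1(\alpha z),\qquad g_\alpha(\zeta,h)=\int_0^h\exp\Big(-\alpha\frac{e^{\zeta v}-1}{\zeta}\Big)dv.$$

The function $g_\alpha$ is entire, and its Taylor coefficients in $h$ are polynomials in $\zeta$. Differentiation in $h$ verifies that

$$zE_1(\alpha ze^{h/z})=f_\alpha(z)-w_\alpha(z)\,g_\alpha(1/z,h).$$

With $h=zd$ and $\zeta=1/z$, Equation C1 becomes

$$h_k=\sum_iB_{ki}\sum_a\nu_a\big[f_\alpha-w_\alpha g_\alpha(\zeta,h_i)\big]_{\alpha=ae^{b_i}}.\tag{C2}$$

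Treat $\zeta$ and all the $w_\alpha$ and $f_\alpha$ as independent complex variables. The implicit function theorem gives a bounded holomorphic solution $H(\zeta,w,f)$ on a polydisc about the origin, with $H(\zeta,0,0)=0$. Solving C2 degree by degree in $(w,f)$ shows that

$$F:=H_s-H_{s'}=\sum_{n,m}F_{nm}(\zeta)\,w^nf^m,$$

where each $F_{nm}$ is a polynomial. The tie says that $F(1/z,w(z),f(z))=0$ for all large real $z$.

**Step 2: the identity holds for arbitrary $f$.** Give the monomial $w^nf^m$ the *rate* $\sum_\alpha\alpha(n_\alpha+m_\alpha)$. Only finitely many monomials have rate below any given bound.

Put $e_\alpha(z)=e^{\alpha z}E_1(\alpha z)$, so that $f_\alpha=zw_\alpha e_\alpha$. The terms of rate $\ell$ sum to $e^{-\ell z}\Phi_\ell(z,e(z))$, where

$$\Phi_\ell(z,X)=\sum_m z^{|m|}X^m\sum_{n:\ \mathrm{rate}(n,m)=\ell}F_{nm}(1/z).$$

Suppose some $\Phi_\ell$ is a nonzero polynomial in $X$, and take the least such $\ell$. Since $0<f_\alpha\le w_\alpha/\alpha$, Cauchy's estimates bound the sum of all terms of higher rate by $O(e^{-\ell'z})$, where $\ell'>\ell$ is the next rate. Hence $\Phi_\ell(z,e(z))$ decays exponentially.

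The asymptotic expansion of $e_\alpha$ is the series in Lemma 1. So $\Phi_\ell(z,\hat e)=0$ as a formal series, which contradicts that lemma.

Thus every inner sum in every $\Phi_\ell$ vanishes. For fixed $m$ and $\ell$, the value $w(z)^n$ is the same for all $n$ in that sum. Consequently

$$F(1/z,w(z),f)=0\quad\text{for all large }z\text{ and all }f\text{ in the polydisc.}\tag{C3}$$

**Step 3: the perturbation.** For large $z$ and real $\gamma$ small enough given $z$, substitute $f_\alpha=f_\alpha(z)+z\gamma_\alpha$. By C2, the vector $x=b+\Lambda\mathbf 1+H/z$ solves

$$x=b+\Lambda\mathbf 1+B(\eta(x)+c),\qquad c_i=\sum_a\nu_a\gamma_{ae^{b_i}}.$$

It therefore equals $x(\Lambda,b+Bc)$. By C3 and $b_s=b_{s'}$, its coordinates $s$ and $s'$ agree on a nonempty open set of $(\Lambda,\gamma)$. By analyticity they agree for all large $\Lambda$ and all $\gamma$ in a fixed small ball.

Finally, the linear map $\gamma\mapsto c$ is onto the $b$-measurable vectors. To see this, take the distinct values $b_i$ in increasing order. Each brings in a coordinate $\alpha=a_{\max}e^{b_i}$ that no smaller value uses, and that coordinate can be chosen to give any desired $c_i$. ∎

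**Lemma 3.** *There is a partition of the coordinates such that $b$ is constant on each class, every pair tied at $b$ lies in one class, and $B$ maps class-constant vectors to class-constant vectors.*

*Proof.* Consider vectors $b^*$ whose level sets refine those of $b$, and at which every pair tied at $b$ is still tied. The vector $b$ is one of them. Choose one with as many distinct entries as possible.

Let $c$ be small and $b^*$-measurable. By Lemma 2, the vector $b^*+Bc$ preserves the ties. Its level sets refine those of $b^*$, since distinct entries stay distinct. By maximality the two partitions coincide, so $Bc$ is $b^*$-measurable. By linearity this holds for all $b^*$-measurable $c$. The level sets of $b^*$ are the required partition. ∎

**Proof of Proposition 4.** Place the two chains side by side and suppose that $x_s=x_{s'}$ for large $\Lambda$. Apply Lemma 3. The space of class-constant vectors is invariant under $R=I+B$. It is then invariant under $R^{-1}=I-Q$, and it contains $r=(I-Q)b$. So the partition is stable, and $s,s'$ are equivalent.

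Conversely, given a stable partition, solve Equation 2 on the merged chain and lift the solution to a class-constant one. It remains to check uniqueness. Suppose two solutions have $\max_i(u_i-\tilde u_i)>0$. At a maximizing state, $x_i-\tilde x_i=(Q(u-\tilde u))_i\le0$. This contradicts $u_i>\tilde u_i$. ∎

## Appendix D. Proofs of Proposition 5 and the Corollary

**Class (a).** Normalize the familiar quality to zero in both models. Proposition 2 gives $\beta=\beta'$ and $\Lambda'=\Lambda$. Proposition 4 then applies to each brand.

**Class (b).** Let $S$ and $S'$ collect the states of all brands in two models with the same data. Let $s_j,s_j'$ be the current states. The models share $\beta$, so all states share one function $\eta$.

Shift the qualities of the second model so that $b'_{s_0'}=b_{s_0}$. Let $X$ stack $x(\Lambda)$ and $x'(\Lambda')$, with $\Lambda'$ as in Proposition 2. The equality $x_{s_0}=x'_{s_0'}$ and Equation C1 give

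$$\Lambda'=\Lambda+g\cdot\eta(X),$$

where $g$ stacks row $s_0$ of $B$ and minus row $s_0'$ of $B'$. The entries of $g$ sum to zero. Thus $X$ solves C1 with intercept $(b,b')$ and matrix

$$\tilde B=\operatorname{diag}(B,B')+\mathbf 1_{S'}\,g^\top.$$

Every pair $s_j,s_j'$ is tied. Take the partition from Lemma 3, and call a class *mixed* if it meets both $S$ and $S'$. Apply $\tilde B$ to the indicator of any class $C$. For $s\in S$ and $s'\in S'$ in the same class, we obtain

$$R(s,C)=R'(s',C)+g(C).\tag{D1}$$

Because $Pr=r$, we have $b=r$ and $Rb=b$ on $S$. Choose $s_+,s_-\in S$ in mixed classes with the highest and lowest values of $b$, denoted $b_+$ and $b_-$. Two brands differ in expected quality, so $b_+>b_-$.

By D1, the distributions $R(s_+,\cdot)$ and $R(s_-,\cdot)$ agree on every class that is not mixed. They therefore put the same mass $m\le1$ on mixed classes, and

$$b_+-b_-=\sum_{C\text{ mixed}}\big(R(s_+,C)-R(s_-,C)\big)\,b(C)\le m\,(b_+-b_-).$$

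Equality forces $m=1$. It also forces $R(s_+,\cdot)$ to be carried by classes with $b=b_+$, and $R(s_-,\cdot)$ by classes with $b=b_-$.

Now D1 gives $g(C)\le\min\{R(s_+,C),R(s_-,C)\}=0$ for every $C$. These numbers sum to zero, so they all vanish. Hence $\operatorname{diag}(B,B')$ preserves class-constant vectors. As in the proof of Proposition 4, the partition is stable, and each $s_j$ is equivalent to $s'_j$. ∎

**Proof of the Corollary.** Put $K=\delta/(1-\delta)$. The exit rate of a class $C$ is $K(1-P(s,C))$ for any $s\in C$, so $K\ge K^*$. Conversely, for any positive $K\ge K^*$, the matrices $I+Q/K$ of the minimal chains are stochastic. They generate the same index curves and remain in the same class of models. This proves part (1).

For part (2), some reachable class $C$ has a positive exit rate, so none of its states is absorbing. Bounded absorption time rules out cycles, including self-loops, among reachable nonabsorbing states. Some reachable $s\in C$ therefore has $P(s,C)=0$. Its exit rate is $K$, so $K=K^*$. The transition matrices are then $I+Q/K^*$. ∎

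## Appendix E. Proofs of Propositions 6 and 7

**Proposition 6.** Each demand function in Proposition 1 is unchanged by a common price shift, and so is any mixture of them.

For an index consumer, Equation A2 shows that adding $c$ to all prices is the same as subtracting $\beta c$ from all index curves. By Proposition 2, invariance for every $c$ makes the path $(x_0,\dots,x_J)$ invariant under translation along $\mathbf 1$. The path is then a line in that direction. This proves part (1).

For part (2), normalize the familiar quality to zero and write $x_j=r_j+\Lambda+d^j(\Lambda)$. A change of variable in A2 gives

$$D_0(p+c\mathbf 1)=a_0\int_0^\infty\exp\Big(-z\Big[a_0+\sum_{j\ge1}a_je^{\,r_j+d^j(\beta c+\ln z)}\Big]\Big)dz.$$

Setting every $d^j$ to zero gives the myopic share. By Appendix A, every $d^j\ge0$, and one of them is strictly positive. This gives the strict inequality.

As $\Lambda\to-\infty$, the bounds in Appendix A give $d^j=Qu\to0$. As $\Lambda\to+\infty$, $d^j\to0$ by B1 or C1. Dominated convergence gives the two limits. ∎

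**Proposition 7.** Normalize the familiar quality to zero in each segment. Represent optimizing and myopic segments by straight index curves, as Proposition 1 allows.

Aggregate $D_0/a_0$ is the Laplace transform of a finite mixture of measures. Each is the measure $dz$ on one segment's path, parametrized by $z=y_0=e^\Lambda$. The argument of Appendix A identifies $\beta$ and this mixture.

Compare two populations with the same data. All their paths are analytic for large $z$. On a sufficiently distant unit interval of $z$, any two paths therefore either coincide or meet in finitely many points. In the first case they coincide for all large $z$.

The mass that the mixture assigns to one path over this interval is thus the total share of the segments that follow that path. The two populations give each path the same share. By Proposition 4, each path determines the minimal chains of all brands. ∎
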